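# ON ENTROPY DIRECTIONS, NESTED WEIGHTS AND BLOCK STRUCTURE IN INTERIOR-POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tunçel and Todd showed that a search direction derived from the primal-dual entropy reduces the duality gap of a linear program with $n$ variables from $2^t$ to $2^{-t}$ in $O(nt)$ iterations. We aim this direction at a weighted target and obtain a bound governed by the coupling among the variables. Suppose we are given a decomposition that separates the problem into single variables in $r$ rounds, where round $i$ splits each block by a modification of rank at most $k_i$. For fixed $r$, and from any starting point allowed by Tunçel and Todd, our algorithm takes $O(\sqrt{k_1\cdots k_r}\,t)$ iterations up to a power of $\ln n$. An iteration solves one Newton system and computes the diagonals of $2r+1$ projection matrices. The case $r=1$ recovers the order of the Lee–Sidford bound up to logarithms. For block-angular problems, and for stochastic programs with a fixed number of stages, the dependence on the number of blocks falls from a square root to a polylogarithm. The iterates stay in a one-sided wide neighborhood and have bounded entropy. We show that no such iteration bound is possible for paths inside the original two-sided neighborhood.

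**Keywords:** linear programming, interior-point algorithms, primal-dual entropy, weighted central path, block-angular problems, stochastic programming.

**AMS Classification:** 90C05, 90C51, 90C06

## 1 Introduction

Two choices largely determine the progress of a primal-dual interior-point algorithm: the target for the products $x_js_j$, and the way the equations for that target are linearized. Tunçel and Todd [12] derived a search direction from the entropy $\sum_jx_js_j\ln(x_js_j)$. It is the Newton direction for the logarithms of the products, aimed at a uniform target. Their main theorem concerns the neighborhood

$$\mathcal N_E(\beta):=\Big\{(x,s)\text{ strictly feasible}:\ \tfrac12-\beta\le\ln\frac{x_js_j}{\mu}\le\tfrac12+\beta\ \text{ for all }j\Big\},\qquad\mu:=\frac{x^Ts}{n}.$$

It states that longest steps in $\mathcal N_E(3/2)$ reduce the duality gap from $2^t$ to $2^{-t}$ in $O(nt)$ iterations.

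Better bounds are known for other algorithms. The bound $O(\sqrt n\,t)$ goes back to Renegar [9]. Ai and Zhang [1] attained it in a wide neighborhood, and Karimi, Luo and Tunçel [7] attained it with an entropy predictor in a narrow one. For problems with $m$ equations, Lee and Sidford [8] obtained $\tilde O(\sqrt m\,t)$, where $\tilde O$ hides powers of $\ln n$ and simple bounds on the variables need not be counted among the equations. Van den Brand, Lee, Sidford and Song [2] gave a primal-dual method of this kind, and Song and Zhang [10] have extended the barrier of [8] to semidefinite programming.

Many large problems consist of numerous blocks joined by a few constraints or variables. Then $m$ and $n-m$ typically both grow with the number of blocks, and all the bounds above grow at least as its square root. The same is true of the iteration bounds for structured interior-point methods such as those of Zhao [14] and Dong, Lee and Ye [6], which use the structure to make iterations cheaper. Methods of other types avoid this growth at a different price. Cutting-plane methods for a master problem use a number of rounds proportional to its dimension times $t$, and solve every block accurately in each round. The parallel algorithms in [3, 4] have logarithmic factors whose exponents grow with the amount of coupling.

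In this paper we analyze an entropy-based algorithm whose iteration count benefits from such structure. Given a decomposition of fixed depth $r$ with ranks $k_1,\dots,k_r$ (defined in Section 2) and a starting point in $\mathcal N_E(3/2)$, it takes

$$O\Big(\sqrt{k_1\cdots k_r}\;(\ln n)^{3r/2+2}\,(t+\ln n)\Big)$$

iterations. For example, $k_1$ linking rows and columns, together with any number of blocks having at most $k_2$ rows each, give $\tilde O(\sqrt{k_1k_2}\,t)$. Every problem has a decomposition with $r=1$ and $k_1\le m$. In that case we only recover the bound of [8] up to logarithms, and we claim no improvement on it for unstructured problems.

Several ingredients are borrowed. Weighting constraints by leverage scores originates with Vaidya [13]. Following a moving weighted path, and measuring errors by a combination of a Euclidean norm and the maximum norm, are ideas of Lee and Sidford [8]. Regularized leverage scores were used as primal-dual targets in [2]. What we add is a nested system of weights, built from differences of projections, in which each block passes a small fraction of its weight to the next level. We prove that these weights are nearly nonexpansive functions of the scaling, in a norm that controls all blocks at once. Mixing the scaling with an average of its past values then yields a contraction.

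Section 2 describes the method and Section 3 proves the iteration bound. Section 4 gives applications and shows why the upper bounds in $\mathcal N_E(\beta)$ have to be relaxed.

## 2 Development of the Method and Its Weights

We consider the pair

$$(P)\quad\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad\qquad(D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Let $\mathcal F_0$ be the set of feasible pairs $(x,s)$ with $x,s>0$, and let $e$ be the vector of ones. Products, quotients and scalar functions of vectors are taken componentwise. For $Q\subseteq\{1,\dots,n\}$, we put $v(Q):=\sum_{j\in Q}v_j$, write $\mathbb R^Q$ for the vectors supported on $Q$, and write $I_Q$ for the orthogonal projection onto $\mathbb R^Q$. Arithmetic, including $\ln$ and $\exp$, is exact.

The entropy measure of centrality from [12] is

$$\delta(x,s):=\sum_j\pi_j\ln(n\pi_j),\qquad\pi:=\frac{xs}{x^Ts}.$$

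It is a convex function of the probability vector $\pi$, with values in $[0,\ln n]$. For $0<\gamma\le1$, define the one-sided neighborhood

$$\mathcal N^-(\gamma):=\{(x,s)\in\mathcal F_0:\ xs\ge\gamma\mu e\}.$$

We start from $(x^0,s^0)\in\mathcal N^-(\gamma)$ and denote its vector $\pi$ by $\pi^0$. Since $\mathcal N_E(\beta)\subseteq\mathcal N^-(\exp(\frac12-\beta))$, this covers the starting points of [12].

A subspace $L$ *splits* along a partition $\mathcal P$ if $L=\bigoplus_{Q\in\mathcal P}(L\cap\mathbb R^Q)$. For two subspaces, put
$$\operatorname{dist}(L,L'):=\dim L+\dim L'-2\dim(L\cap L').$$

**Definition 2.1** A *decomposition of depth $r\ge1$ with ranks $k_1,\dots,k_r\in\{1,\dots,n\}$* consists of partitions $\mathcal P_0,\dots,\mathcal P_r$ of $\{1,\dots,n\}$ and subspaces $L_0,\dots,L_r$ of $\mathbb R^n$ such that:

(a) $\mathcal P_0$ has one block, each $\mathcal P_i$ refines $\mathcal P_{i-1}$, and $\mathcal P_r$ consists of singletons;

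(b) $L_0$ is the null space of $A$, and each $L_i$ splits along $\mathcal P_i$;

(c) $\operatorname{dist}(L_{i-1}\cap\mathbb R^Q,\ L_i\cap\mathbb R^Q)\le k_i$ for all $1\le i\le r$ and $Q\in\mathcal P_{i-1}$.

A block may split into arbitrarily many parts. We regard each block as labeled by its level. For $Q\in\mathcal P_\ell$ and $i\le\ell$, the block of $\mathcal P_i$ containing $Q$ is denoted by $Q_i$.

We use the parameters

$$\Lambda:=\ln\frac{11n}{\gamma},\qquad\varepsilon:=\frac1{12\Lambda}<\frac1{25},\qquad\zeta:=\frac{\varepsilon}{100},\qquad a_i:=\sqrt{\frac{rk_i}{\varepsilon}},\tag{1}$$

$$\lambda_r:=1,\qquad\lambda_{i-1}:=\frac{a_i\lambda_i}{\zeta},\qquad\eta:=\frac{\varepsilon\zeta}{10\lambda_0}.\tag{2}$$

Next we define the weights. Let $z\in\mathbb R^n$ represent a scaling; the symmetric primal-dual scaling corresponds to $z=\ln(x/s)$. Let $P_i$ and $\bar P_i$ be the orthogonal projections onto $\exp(-z/2)L_i$ and $\exp(-z/2)(L_{i-1}\cap L_i)$, respectively. Then

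$$\Pi_i^+:=P_{i-1}-\bar P_i,\qquad\Pi_i^-:=P_i-\bar P_i$$

are orthogonal projections. They are block diagonal with respect to $\mathcal P_{i-1}$ and satisfy

$$P_{i-1}-P_i=\Pi_i^+-\Pi_i^-.\tag{3}$$

Let $\sigma^{i\pm}$ be the diagonal of $\Pi_i^\pm$, and put $\sigma^i:=\sigma^{i+}+\sigma^{i-}$. The trace of a projection is its rank. Hence, for $Q\in\mathcal P_{i-1}$,

$$\sigma^{i\pm}(Q)\text{ does not depend on }z,\qquad\sigma^i(Q)\le k_i.\tag{4}$$

Starting with $\nu^0:=\pi^0$, define

$$\nu^i:=\nu^{i-1}+\kappa^i\sigma^i,\qquad\text{where}\quad\kappa^i_j:=\frac{\nu^{i-1}(Q)}{a_i^2}\quad\text{for }j\in Q\in\mathcal P_{i-1}.\tag{5}$$

Finally, put $\nu(z):=\nu^r$ and

$$\omega(z,\theta):=\pi^0+\theta\,\nu(z),\qquad0<\theta\le1.$$

The parameter $\theta$ lets us introduce the weights gradually.

Given a target $w>0$, the search direction is the unique solution of

$$A\,dx=0,\qquad A^Tdy+ds=0,\qquad\frac{dx}{x}+\frac{ds}{s}=\ln w-\ln(xs).\tag{6}$$

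This is the Newton direction for $\ln(xs)=\ln w$. For fixed $w$, it is also the projected steepest-descent direction, in the symmetric scaling, for the relative entropy $\sum_j[x_js_j\ln(x_js_j/w_j)-x_js_j]$. The choice $w=\mu\exp(\delta-1)e$ gives the direction of [12].

**Algorithm.** Initialize

$$(x,s):=(x^0,s^0),\qquad\bar u:=\ln(x^0/s^0),\qquad\tau:=(x^0)^Ts^0,\qquad\theta:=\theta_0:=\frac{\gamma\eta^2}{2n}.$$

While $x^Ts>2^{-t}$, do the following.

1. Set $u:=\ln(x/s)$, $\ z:=(1-4\varepsilon)u+4\varepsilon\bar u$, and $w:=\tau\,\omega(z,\theta)$.
2. Solve (6) and replace $(x,s)$ by $(x+dx,\ s+ds)$.
3. If $\theta<1$, replace $\theta$ by $\min\{1,\exp(\eta)\theta\}$. Otherwise, replace $\tau$ by $\exp(-\eta)\tau$ and $\bar u$ by $(1-\eta)\bar u+\eta u$.

An iteration requires one Newton system and the diagonals of $2r+1$ projections. This takes $O(rn^3)$ operations even if the structure is ignored.

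## 3 Convergence Results

For given $(z,\theta)$, a vector $h$, and a block $Q\in\mathcal P_\ell$, define

$$\|h\|_Q:=\Big(\sum_{j\in Q}\frac{\omega_j}{\theta}h_j^2\Big)^{1/2},\qquad\rho(Q):=\frac{\sqrt{\nu(Q)}}{\lambda_\ell},\qquad\|h\|:=\max_Q\frac{\|h\|_Q}{\rho(Q)}.$$

The maximum runs over the blocks of all levels $0,\dots,r$. Since $\omega/\theta=\pi^0/\theta+\nu$ and $\nu\ge\pi^0$, this norm has the following properties.

- **(N1)** It is monotone in $|h|$. The singleton blocks give $\|h\|_\infty\le\|h\|$.
- **(N2)** It is nonincreasing in $\theta$. For $\theta=1$ we have $\|h\|\le\sqrt2\,\lambda_0\|h\|_\infty$.
- **(N3)** If each component of $\ln\nu$ changes by at most $a$, the norm changes by a factor of at most $\exp(a)$.

We shall prove that the residual
$$\xi:=\ln(xs)-\ln w$$
satisfies $\|\xi\|\le\zeta$ at every iterate, in the norm of that iterate. The first lemma limits the influence of the higher levels on a block.

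**Lemma 3.1** *Let $Q\in\mathcal P_\ell$. Then*

*(a) $\nu(Q)\le\exp(\varepsilon)\,\nu^\ell(Q)$;*

*(b) $\|I_Q\Pi_i^\pm W\|_F\le\sqrt{\sigma^{i\pm}(Q)}\,\|I_{Q_{i-1}}W\|_F$ for $1\le i\le\ell$ and every matrix $W$ with $n$ rows;*

*(c) $\displaystyle\sum_{i=1}^{\ell}\sum_\pm\sqrt{\sigma^{i\pm}(Q)}\;\rho(Q_{i-1})\le2\zeta\rho(Q)$.*

**Proof.** For $i>\ell$, the set $Q$ is a union of blocks of $\mathcal P_{i-1}$. So (4) and (5) give $\nu^i(Q)\le(1+\varepsilon/r)\nu^{i-1}(Q)$, which proves (a).

Part (b) follows from $I_Q\Pi_i^\pm=I_Q\Pi_i^\pm I_{Q_{i-1}}$ and $\|I_Q\Pi_i^\pm\|_F^2=\sigma^{i\pm}(Q)$.

For $i\le\ell$, (5) and part (a) give
$$a_i^2\,\nu(Q)\ge\nu^{i-1}(Q_{i-1})\,\sigma^i(Q)\ge\exp(-\varepsilon)\,\nu(Q_{i-1})\,\sigma^i(Q).$$
Therefore
$$\sum_\pm\sqrt{\sigma^{i\pm}(Q)}\,\rho(Q_{i-1})\le\frac{\sqrt{2\sigma^i(Q)\nu(Q_{i-1})}}{\lambda_{i-1}}\le\frac{3a_i\sqrt{\nu(Q)}}{2\lambda_{i-1}}\le\frac32\,\zeta^{\ell-i+1}\rho(Q).$$
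Summing over $i$ proves (c). □

The primal and dual steps are orthogonal. We now show that they are almost orthogonal on every block.

**Lemma 3.2** *Suppose that $(x,s)\in\mathcal F_0$, $\|\xi\|\le\zeta$ and $\|u-z\|_\infty\le1$. Then $p:=dx/x$ and $q:=ds/s$ satisfy*
$$\|p-q\|\le(1+\varepsilon/2)\zeta,\qquad\|p\|,\ \|q\|\le1.01\,\zeta.$$

**Proof.** Put $\hat p:=\exp(\xi/2)p$ and $\hat q:=\exp(\xi/2)q$. Define
$$p^\circ:=\frac{\exp(-z/2)\,dx}{\sqrt{\tau\theta}}=\sqrt{\frac\omega\theta}\exp\Big(\frac{u-z}2\Big)\hat p,\qquad q^\circ:=\frac{\exp(z/2)\,ds}{\sqrt{\tau\theta}}=\sqrt{\frac\omega\theta}\exp\Big(\frac{z-u}2\Big)\hat q.$$
By (6), $P_0p^\circ=p^\circ$ and $P_0q^\circ=0$.

Fix $Q\in\mathcal P_\ell$, and let $\langle\cdot,\cdot\rangle_Q$ be the inner product associated with $\|\cdot\|_Q$. Since $P_\ell$ commutes with $I_Q$,
$$\langle\hat p,\hat q\rangle_Q=(p^\circ)^TI_Qq^\circ=\big((P_0-P_\ell)p^\circ\big)^TI_Qq^\circ-(p^\circ)^TI_Q(P_0-P_\ell)q^\circ.$$
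Equation (3) and Lemma 3.1(b),(c) give
$$\|I_Q(P_0-P_\ell)p^\circ\|_2\le2\exp(\tfrac12)\,\zeta\rho(Q)\|\hat p\|,$$
and likewise for $q^\circ$. Hence
$$|\langle\hat p,\hat q\rangle_Q|\le2\exp(1)\,\zeta\rho(Q)\big(\|\hat p\|\,\|\hat q\|_Q+\|\hat q\|\,\|\hat p\|_Q\big).$$

Let $M:=\|\hat p+\hat q\|+\|\hat p-\hat q\|$. The triangle inequality gives $\|\hat p\|,\|\hat q\|\le M/2$ and $\|\hat p\|_Q+\|\hat q\|_Q\le\|\hat p-\hat q\|_Q+\|\hat p+\hat q\|_Q$. Thus
$$\|\hat p-\hat q\|_Q^2-\|\hat p+\hat q\|_Q^2=-4\langle\hat p,\hat q\rangle_Q\le11\,\zeta\rho(Q)M\big(\|\hat p-\hat q\|_Q+\|\hat p+\hat q\|_Q\big).$$
It follows that $\|\hat p-\hat q\|_Q\le\|\hat p+\hat q\|_Q+11\zeta\rho(Q)M$. Dividing by $\rho(Q)$ and maximizing over $Q$, we get
$$\|\hat p-\hat q\|\le\frac{1+11\zeta}{1-11\zeta}\,\|\hat p+\hat q\|\le(1+\varepsilon/4)\|\hat p+\hat q\|.$$

Since $p+q=-\xi$, (N1) now gives $\|p-q\|\le\exp(\zeta)(1+\varepsilon/4)\zeta\le(1+\varepsilon/2)\zeta$. The bounds on $p$ and $q$ follow from the triangle inequality. □

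The next lemma is the main estimate. It is essential that its constant is close to one.

**Lemma 3.3** *Fix $\theta$, and let a prime denote the derivative with respect to $z$ in the direction $h$. At every $z$,*
$$\|(\ln\omega)'\|\le(1+\varepsilon)\|h\|,\qquad\|(\ln\nu)'\|_\infty\le(1+\varepsilon)\|h\|.$$

**Proof.** Let $H:=\operatorname{diag}(h)$. The projection onto $\exp(-z/2)L$ has the form $P=B(B^TB)^{-1}B^T$ with $B'=-HB/2$. So $P'=PHP-\frac12(HP+PH)$. Subtracting two such formulas gives
$$(\Pi_i^\pm)'=\tfrac12\big(G_i^\pm H\Pi_i^\pm+\Pi_i^\pm HG_i^\pm\big),$$
where
$$G_i^+:=2P_{i-1}-I-\Pi_i^+,\qquad G_i^-:=2P_i-I-\Pi_i^-.\tag{7}$$
Each $G_i^\pm$ is symmetric, has eigenvalues in $\{-1,0,1\}$, and is block diagonal with respect to $\mathcal P_{i-1}$. Dropping the indices, we have $\sigma_j'=(GH\Pi)_{jj}=(GH\Pi\cdot\Pi)_{jj}$. By the Cauchy–Schwarz inequality,
$$|\sigma_j'|\le\sqrt{\sigma_j}\,\|I_{\{j\}}GH\Pi\|_F.\tag{8}$$
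In particular, $\sigma_j'=0$ whenever $\sigma_j=0$.

Define two arrays indexed by $(i,\pm,j)$, with the convention $0/0=0$:
$$Y^{i\pm}_j:=\sqrt{\kappa^i_j}\,\frac{(\sigma_j^{i\pm})'}{\sqrt{\sigma_j^{i\pm}}},\qquad Z^{i\pm}_j:=\sqrt{\sigma_j^{i\pm}}\,\frac{(\kappa_j^i)'}{\sqrt{\kappa_j^i}}.$$
Let $Y_Q$ and $Z_Q$ be their restrictions to $j\in Q$. Put
$$F(Q):=\|Y_Q+Z_Q\|_2,\qquad f:=\max_Q\frac{F(Q)}{\rho(Q)}.$$
Entry by entry, $(\kappa\sigma)'=\sqrt{\kappa\sigma}\,(Y+Z)$. So (5) and the Cauchy–Schwarz inequality give
$$|\nu^i(Q)'|\le\sqrt{\nu^i(Q)}\;F(Q)\qquad\text{for all }i\text{ and }Q.\tag{9}$$
Applying (9) to singletons, we obtain $|\nu_j'|/\nu_j\le f$ and
$$\|(\ln\omega)'\|_Q^2=\sum_{j\in Q}\frac{\theta(\nu_j')^2}{\omega_j}\le\sum_{j\in Q}\frac{(\nu_j')^2}{\nu_j}\le F(Q)^2.$$
It therefore suffices to prove $f\le(1+\varepsilon)\|h\|$.

Fix $Q\in\mathcal P_\ell$. Split $Z_Q=Z_{\rm out}+Z_{\rm in}$ into its entries with $i\le\ell$ and those with $i>\ell$. We estimate three terms.

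*The term $Y_Q$.* Put $W^{i\pm}:=\operatorname{diag}(\sqrt{\kappa^i})\,H\Pi_i^\pm$. For every block $S$,
$$\sum_{i,\pm}\|I_SW^{i\pm}\|_F^2=\sum_{j\in S}(\nu_j-\pi_j^0)h_j^2\le\|h\|_S^2.\tag{10}$$
The matrix $\operatorname{diag}(\sqrt{\kappa^i})$ commutes with $G_i^\pm$. So (8) gives $\|Y_Q^{i\pm}\|_2\le\|I_QG_i^\pm W^{i\pm}\|_F$.

If $i>\ell$, then $G_i^\pm$ commutes with $I_Q$, and this bound is at most $\|I_QW^{i\pm}\|_F$. If $i\le\ell$, then (3) and (7) express $G_i^\pm$ as $2P_\ell-I$ plus a combination of the matrices $\Pi_g^+,\Pi_g^-$ with $g\le\ell$, with coefficients of absolute value at most 2. The matrix $2P_\ell-I$ is orthogonal and commutes with $I_Q$. In both cases, Lemma 3.1(b) yields
$$\|Y_Q^{i\pm}\|_2\le\|I_QW^{i\pm}\|_F+2\sum_{g=1}^{\ell}\Big(\sqrt{\sigma^{g+}(Q)}+\sqrt{\sigma^{g-}(Q)}\Big)\|I_{Q_{g-1}}W^{i\pm}\|_F.$$
Take the Euclidean norm over $(i,\pm)$. The triangle inequality, (10) and Lemma 3.1(c) give
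$$\|Y_Q\|_2\le(1+4\zeta)\|h\|\,\rho(Q).\tag{11}$$

*The term $Z_{\rm out}$.* For $i\le\ell$ and $j\in Q$, (9) and Lemma 3.1(a) give
$$\frac{|(\kappa^i_j)'|}{\kappa^i_j}\le\frac{F(Q_{i-1})}{\sqrt{\nu^{i-1}(Q_{i-1})}}\le\frac{\exp(\varepsilon/2)f}{\lambda_{i-1}}\le\frac{2\zeta f}{\lambda_\ell}.$$
Since $\sum_i\sum_{j\in Q}\kappa_j^i\sigma_j^i\le\nu(Q)$, we conclude that
$$\|Z_{\rm out}\|_2\le2\zeta f\rho(Q).\tag{12}$$

*The term $Z_{\rm in}$.* Let $i>\ell$, and let $S\in\mathcal P_{i-1}$ be contained in $Q$. The vector $(\kappa^i)'$ is constant on $S$. Hence $\sum_{j\in S}Y_j^{i\pm}Z_j^{i\pm}$ is a multiple of $\sigma^{i\pm}(S)'$, which vanishes by (4). Thus $Z_{\rm in}$ is orthogonal to $Y_Q$. It is also orthogonal to $Z_{\rm out}$, as their supports are disjoint. Moreover, by (4) and (9),
$$\sum_\pm\sum_{j\in S}(Z_j^{i\pm})^2=\frac{\sigma^i(S)}{a_i^2}\cdot\frac{(\nu^{i-1}(S)')^2}{\nu^{i-1}(S)}\le\frac\varepsilon r\,F(S)^2.$$
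Summing over $S$ and $i$ gives $\|Z_{\rm in}\|_2^2\le\varepsilon F(Q)^2$.

We have shown that $F(Q)^2\le\|Y_Q+Z_{\rm out}\|_2^2+\varepsilon F(Q)^2$. Using (11) and (12) and maximizing over $Q$,
$$\sqrt{1-\varepsilon}\;f\le(1+4\zeta)\|h\|+2\zeta f.$$
Since $\sqrt{1-\varepsilon}\ge1-0.6\varepsilon$, we get
$$f\le\frac{1+0.04\varepsilon}{1-0.62\varepsilon}\,\|h\|\le(1+\varepsilon)\|h\|.\qquad\square$$

We next record what a small residual implies.

**Lemma 3.4** *(a) Suppose that $(x,s)\in\mathcal F_0$ and $\|\ln(xs)-\ln(\tau\omega(z,\theta))\|_\infty\le4\zeta$. Then*
$$(x,s)\in\mathcal N^-(0.9\gamma),\qquad\delta(x,s)\le\delta(x^0,s^0)+0.1,\qquad0.9\,\tau\le x^Ts\le2.2\,\tau.$$

*(b) Suppose that the current iterate and all earlier ones are strictly feasible and satisfy $\|\xi\|\le\zeta$. Then $\|u-z\|_\infty\le1$ at the current iterate.*

**Proof.** (a) We have $\omega\ge(1+\theta)\pi^0$. Lemma 3.1(a) with $\ell=0$ gives $e^T\omega\le(1+\theta)\exp(\varepsilon)$. These inequalities imply the bounds on $x^Ts$, and also
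$$\pi\ge\exp(-\varepsilon-8\zeta)\,\pi^0\ge(1-1.08\varepsilon)\pi^0.$$
This proves membership in $\mathcal N^-(0.9\gamma)$. It also shows that $\pi=(1-1.08\varepsilon)\pi^0+1.08\varepsilon\tilde\pi$ for some probability vector $\tilde\pi$. By convexity,
$$\delta(x,s)\le\delta(x^0,s^0)+1.08\,\varepsilon\ln n\le\delta(x^0,s^0)+0.1.$$

(b) Let tildes refer to any iterate up to the current one, so that $\tilde\tau\ge\tau$. Since $(x-\tilde x)^T(s-\tilde s)=0$, we have $x^T\tilde s+\tilde x^Ts=n(\mu+\tilde\mu)$. By part (a),
$$\exp(u_j-\tilde u_j)=\frac{(x_j\tilde s_j)^2}{(x_js_j)(\tilde x_j\tilde s_j)}\le\frac{4n^2(\mu+\tilde\mu)^2}{\gamma^2\mu\tilde\mu}\le\frac{16n^2}{\gamma^2}\max\Big\{\frac{\mu}{\tilde\mu},\frac{\tilde\mu}{\mu}\Big\}.$$
The same bound holds with the two iterates exchanged. Using the gap bounds in (a), we get
$$\|u-\tilde u\|_\infty\le2\ln(4n/\gamma)+1+\ln(\tilde\tau/\tau).$$

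The vector $\bar u$ is a convex combination of such vectors $\tilde u$. Let $d$ be the same combination of the numbers $\ln(\tilde\tau/\tau)$. Initially $d=0$. Step 3 either leaves $d$ unchanged or replaces it by $(1-\eta)d+\eta$, so $d\le1$ throughout. Therefore
$$\|u-\bar u\|_\infty\le2\ln(4n/\gamma)+2\le2\Lambda.$$
As $u-z=4\varepsilon(u-\bar u)$, we obtain $\|u-z\|_\infty\le8\varepsilon\Lambda<1$. □

**Lemma 3.5** *Every iterate is strictly feasible and satisfies $\|\xi\|\le\zeta$. The conclusions of Lemma 3.4(a) hold on every segment joining consecutive iterates.*

**Proof.** Initially $\xi=-\ln(e+v)$, where $v:=\theta_0\nu/\pi^0\le\eta^2e$. The inequality $(1+v_j)\ln^2(1+v_j)\le v_j^2$ gives
$$(\omega_j/\theta_0)\,\xi_j^2\le\nu_jv_j\le\eta^2\nu_j.$$
So $\|\xi\|\le\lambda_0\eta\le\zeta$.

Suppose that the first assertion holds up to the current iterate. By Lemma 3.4(b), Lemma 3.2 applies. In particular $\|p\|_\infty,\|q\|_\infty\le1.01\zeta$. Hence the whole step is strictly feasible, and each $\ln(x_js_j)$ changes by at most $3\zeta$ along it. So Lemma 3.4(a) applies on the segment.

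Mark the next iterate by a superscript $+$, and let $\|\cdot\|$ denote the current norm. For $|a|\le\frac12$ we have $|\ln(1+a)-a|\le a^2$. With (N1) and Lemma 3.2, this gives
$$\|\ln(x^+s^+)-\ln w\|\le3\zeta^2,\qquad\|u^+-u\|\le(1+\varepsilon/2)\zeta+3\zeta^2\le(1+\varepsilon)\zeta.\tag{13}$$

Put $h:=z^+-z$. If $\theta<1$, then $h=(1-4\varepsilon)(u^+-u)$. If $\theta=1$, there is an additional term $\eta(u-z)$. By (N2), its norm is at most $\sqrt2\lambda_0\eta\le0.15\varepsilon\zeta$. In both cases,
$$\|h\|\le(1-4\varepsilon)(1+\varepsilon)\zeta+0.15\varepsilon\zeta\le(1-2\varepsilon)\zeta.$$

Now keep $\theta$ fixed and move along $z+\alpha h$ for $0\le\alpha\le1$. As long as
$$\|\ln\nu(z+\alpha h)-\ln\nu(z)\|_\infty\le2\zeta,\tag{14}$$
Lemma 3.3 and (N3) bound the derivative of each $\ln\nu_j$ by $(1+\varepsilon)\exp(2\zeta)\zeta<2\zeta$. By continuity, (14) holds on all of $[0,1]$. All the norms along this segment are therefore within a factor $\exp(2\zeta)$ of the current one. Integrating the first bound of Lemma 3.3 gives
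$$\|\ln\omega(z^+,\theta)-\ln\omega(z,\theta)\|\le\exp(4\zeta)(1+\varepsilon)(1-2\varepsilon)\zeta\le\exp(4\zeta)(1-\varepsilon)\zeta.\tag{15}$$
By (N2) and (N3), the norm of the next iterate satisfies $\|\cdot\|_+\le\exp(2\zeta)\|\cdot\|$.

It remains to bound the effect of changing $\theta$ or $\tau$, namely
$$\chi:=\ln\big(\tau^+\omega(z^+,\theta^+)\big)-\ln\big(\tau\,\omega(z^+,\theta)\big).$$

*Case 1: $\theta<1$.* The derivative of $\ln\omega$ with respect to $\ln\theta$ is $\theta\nu/\omega$, which increases with $\theta$. Hence $0\le\chi\le\eta\,\theta^+\nu^+/\omega^+$. It follows that $(\omega_j^+/\theta^+)\chi_j^2\le\eta^2\nu_j^+$, and so $\|\chi\|_+\le\lambda_0\eta$.

*Case 2: $\theta=1$.* Here $\chi=-\eta e$, and (N2) gives $\|\chi\|_+\le\sqrt2\lambda_0\eta$.

In either case $\|\chi\|_+\le0.15\varepsilon\zeta$. Combining this with (13) and (15),
$$\|\xi^+\|_+\le\exp(6\zeta)\big(3\zeta^2+(1-\varepsilon)\zeta\big)+0.15\varepsilon\zeta\le\big[(1+0.07\varepsilon)(1-0.97\varepsilon)+0.15\varepsilon\big]\zeta\le\zeta.\qquad\square$$

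**Theorem 3.1** *Suppose we are given a decomposition of depth $r$ with ranks $k_1,\dots,k_r$, and a pair $(x^0,s^0)\in\mathcal N^-(\gamma)$ with $(x^0)^Ts^0\le2^t$, where $t\ge1$. Let $\Lambda=\ln(11n/\gamma)$. Then the algorithm of Section 2 finds $(x,s)\in\mathcal F_0$ with $x^Ts\le2^{-t}$ in at most*
$$\sqrt{k_1\cdots k_r}\;\big(Cr\Lambda^3\big)^{r/2}\,\Lambda^2\,(t+\Lambda)$$
*iterations, where $C$ is an absolute constant. The iterates, and the segments joining them, lie in $\mathcal N^-(0.9\gamma)$ and satisfy $\delta(x,s)\le\delta(x^0,s^0)+0.1$.*

**Proof.** The last assertion is contained in Lemma 3.5.

The parameter $\theta$ reaches 1 after $\lceil\eta^{-1}\ln(1/\theta_0)\rceil$ iterations. From then on, $\ln\tau$ decreases by $\eta$ per iteration. Since $x^Ts\le2.2\tau$, at most $\lceil\eta^{-1}(2t\ln2+1)\rceil$ further iterations are needed. By (1) and (2),
$$\eta^{-1}=\frac{1000}{\varepsilon^2}\Big(\frac{10^4\,r}{\varepsilon^3}\Big)^{r/2}\sqrt{k_1\cdots k_r}.$$
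As $k_i\le n$, we have $\ln(1/\theta_0)=O(r^2\Lambda)$. The factor $r^2$ and the numerical constants are absorbed into $C^{r/2}$. □

## 4 Effects of the Block Structure and of the Neighborhood

We first apply Theorem 3.1 to some standard classes of problems.

**Corollary 4.1** *Fix $\beta\ge\frac12$. Let $n\ge2$, $t\ge1$, and let $(x^0,s^0)\in\mathcal N_E(\beta)$ have gap at most $2^t$. When the structure described below is given, the algorithm reaches gap $2^{-t}$ within the stated number of iterations.*

*(a) Suppose that deleting at most $k_1\ge1$ rows and columns in total leaves a block diagonal matrix, and that each block has at most $k_2\ge1$ rows or at most $k_2$ columns. The bound is*
$$O\big(\sqrt{k_1k_2}\,(\ln n)^5(t+\ln n)\big).$$

*(b) Suppose that the problem is a stochastic program with a fixed number $r$ of stages. That is, each node of a rooted tree with $r$ levels carries at most $k$ variables, and each equation involves only the variables of one node and its ancestors. The bound is*
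$$O\big(k^{r/2}(\ln n)^{3r/2+2}(t+\ln n)\big).$$

**Proof.** Ranks larger than $n$ may be replaced by $n$.

(a) Let $L_1$ consist of the vectors that vanish on the deleted columns and satisfy the homogeneous equations of the remaining rows. Let $\mathcal P_1$ consist of the column sets of the blocks, with the deleted columns as singletons. Then $L_1$ splits along $\mathcal P_1$. The codimension of $L_0\cap L_1$ in $L_0$ is at most the number of deleted columns, and its codimension in $L_1$ is at most the number of deleted rows. So $\operatorname{dist}(L_0,L_1)\le k_1$.

Define $L_2$ block by block. It is $\mathbb R^Q$ on each block $Q$ with at most $k_2$ rows, and $\{0\}$ on the other blocks and on the deleted columns. This gives a decomposition with ranks $k_1,k_2$.

(b) Let $L_i$ consist of the vectors in $L_0$ that vanish on the first $i$ stages. Let $\mathcal P_i$ consist of the variable sets of the subtrees rooted at stage $i+1$, with all earlier variables as singletons. Then $L_i$ splits along $\mathcal P_i$. Passing from $L_{i-1}$ to $L_i$ adds at most $k$ equations within each block of $\mathcal P_{i-1}$.

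In both cases Theorem 3.1 applies with $\gamma=\exp(\frac12-\beta)$. □

For instance, consider a transportation problem with $N$ sources and $k$ destinations. Deleting the destination equations leaves blocks with at most one row each. Part (a) gives $\tilde O(\sqrt k\,t)$ iterations, whereas the bound in terms of the rank is $\tilde O(\sqrt{N+k}\,t)$.

Theorem 3.1 keeps the lower bounds of $\mathcal N_E(\beta)$ up to a factor $0.9$, but it replaces the upper bounds by a bound on the entropy. Some relaxation of this kind is necessary, even when $m=2$. The example below is in the tradition of the lower bounds of Todd and Ye [11], and it uses repeated constraints as Deza, Nematollahi and Terlaky [5] do.

Let $n=2N$, and let $(D)$ maximize $-y_2$ subject to
$$s_i=y_2-2iy_1+i^2\ge0,\qquad s_{N+i}=y_1\ge0,\qquad i=1,\dots,N.$$
The primal equations are
$$\sum_{i=1}^Nx_i=1,\qquad\sum_{i=1}^Nx_{N+i}=2\bar\imath,\qquad\text{where }\ \bar\imath:=\sum_{i=1}^Ni\,x_i.$$
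Both problems are strictly feasible.

**Proposition 4.1** *Fix $\beta\ge\frac12$ and put $\Gamma:=\exp(\beta+\frac12)$. For this problem with $N$ sufficiently large, every polygonal path contained in $\mathcal N_E(\beta)$ that leads from $\mu\ge1/(4\Gamma)$ to $\mu\le1/(32\Gamma^3)$ has at least $\sqrt N/(24\Gamma)$ segments.*

**Proof.** Discard the part of the path before its last point with $\mu=1/(4\Gamma)$. At every remaining point,
$$\mu/\Gamma\le x_js_j\le\Gamma\mu\le\tfrac14\qquad\text{for all }j.$$
Summing over the last $N$ indices gives
$$N\mu/\Gamma\le2\,\bar\imath\,y_1\le\Gamma N\mu.\tag{16}$$
Since $\bar\imath\ge1$, we have $0<y_1\le N/8$.

Let $i_0$ minimize $s_i=y_2-y_1^2+(y_1-i)^2$ over $1\le i\le N$. Then $|i_0-y_1|\le1$. The second differences of $s_i$ equal 2, so $s_i\ge d(d-1)$ when $|i-i_0|=d$. Hence $x_i\le1/(4d(d-1))$ for $d\ge2$. This has two consequences.

First, $|\bar\imath-y_1|=O(\ln N)$. For large $N$, (16) then gives $y_1\ge\sqrt N/(3\Gamma)$ at the beginning of the path and $y_1\le\sqrt N/(6\Gamma)$ at its end.

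Second, the variables $x_i$ with $d\ge2$ sum to at most $\frac12$. The others, at most three in number, are each at most $1/(4s_{i_0})$. So $s_{i_0}\le\frac32$, and therefore
$$-1\le y_2-y_1^2\le\tfrac32$$
along the whole path.

The vector $y$ is an affine function of $s$. If $y_1$ changes by $\Delta$ along a segment, then the value of $y_2-y_1^2$ at the midpoint exceeds the average of its endpoint values by $\Delta^2/4$. Thus $|\Delta|\le\sqrt{10}<4$. As $y_1$ must decrease by at least $\sqrt N/(6\Gamma)$, the bound follows. □

On this example, Theorem 3.1 applies with $r=1$ and $k_1=2$. From the central point with $\mu=1/(4\Gamma)$, it achieves the same reduction in a polylogarithmic number of iterations.

We close with two limitations. The decomposition has to be supplied to the algorithm. Also, the ranks and the logarithmic factors multiply across levels, so the theorem is useful only when the depth is small. We do not know whether the product $k_1\cdots k_r$ can be replaced by the sum $k_1+\dots+k_r$, with only polynomial dependence on $r$.
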